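# Grothendieck's Constant and the Price of Continuity in Stochastic Optimizers

Claude

*Autonomous unpublished manuscript*

***Abstract*—If an optimizer is continuous in the objective, then so is the distribution of its first $N$ evaluation points. This paper determines how much of this continuity is compatible with efficient search on shifted sphere functions over the unit ball of $\mathbb R^d$. At almost every shift, an optimizer whose infinite trajectory is continuous in total variation cannot beat the convergence order of blind search. Quantitatively, define the sensitivity of an optimizer as the local Lipschitz constant of its trajectory distribution with respect to the supremum norm on objectives. For small target error $\epsilon$, the best possible expected runtime passes from exponential to polynomial in $d$ at sensitivity $d/(K_d\sqrt{8\epsilon})$, where $K_d$ is the real Grothendieck constant of order $d$. The lower bound holds even for optimizers that see the whole objective, and it is matched by an optimizer that uses only fitness evaluations. The accuracy that a surrogate needs in order to reproduce a run on these functions is also found up to constant factors, for small error and budgets of at least $25d^2$ evaluations.**

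## I. Introduction and Motivation

Lockett [11], building on work with Miikkulainen [12], showed that continuity in the objective passes from a single step of an optimizer to any finite number of steps. He asked whether it also passes to the infinite optimization process, and observed that it might not. He further proposed that continuity could justify studying an algorithm on a cheap approximation of an expensive fitness function. His results give no modulus of continuity, so they do not say how good the approximation must be. A blind search has a perfect modulus, since it ignores the objective. The question addressed here is how continuous an optimizer can be if it also has to optimize.

This question is answered for shifted sphere functions in $d$ dimensions. It is first shown that, at almost every shift, the infinite process is discontinuous whenever its error is $o(N^{-2/d})$ with positive probability. The main result then identifies the best Lipschitz constant. If the distribution of the first $N$ points is $\Lambda$-Lipschitz near each sphere function, the average error is at least

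$$\frac{d}{2(d+2)}\,\frac{N^{-2/d}}{(1+2K_d\Lambda/d)^{2}},$$

where $K_d$ is Grothendieck's constant of order $d$. This bound is attained up to a factor $1+o(1)$ when $d$, $\Lambda/d$ and $\log N/\log d$ tend to infinity. The same bounds locate a sharp threshold between polynomial and exponential runtime. A final theorem treats approximations of any fixed accuracy.

The closest earlier lower bounds are isoperimetric. They concern random partitions of normed spaces [1, 13], randomized rounding [5], and replicable estimation [4]. Applied to the present problem, they compare one shifted sphere function with another, and show that locating the optimum within distance $r$ requires a Lipschitz constant of order $\sqrt d/r$. No such comparison can give more. It is shown below that the true value for small $r$ is asymptotically $d/(2K_dr)$, larger by a factor of order $\sqrt d$.

Lipschitz algorithms have also been studied for graph problems [7] and for selection among $m$ options. For the latter, Epasto et al. [2] found the optimal order $(\log m)/\epsilon$ in the norms used here, assuming accuracy on all objectives. The present lower bound assumes accuracy only on a family with $d$ parameters, and it has the exact leading constant. It also implies a bound of the order $d^2/n$ that Shamir [19] obtained for $n$ noisy evaluations of a quadratic, although it assumes nothing about how the optimizer accesses the objective.

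Several ideas are borrowed. Besides the use of isoperimetry, these are the linearization of Lipschitz maps by smoothing [10], the reduction of Grothendieck's constant to rotation-invariant operators [15], and the use of concentration to hide the error of an inexact oracle [20].

## II. Review of Optimizer Analysis

This section fixes the notation, which follows [11], and defines the quantity to be studied.

### A. Formal Setting

The search domain is the closed unit ball $B\subset\mathbb R^d$, with $d\ge2$. Objectives are bounded Borel functions on $B$. The Euclidean norm of a vector and the volume of a set are both written $|\cdot|$.

An *optimizer* $\mathcal G$ assigns to each finite trajectory $t$ and objective $f$ a distribution $\mathcal G[t,f]$ for the next point, Borel measurable in $t$. It may depend on $f$ arbitrarily. It is *trajectory-restricted* if it is a Borel function of the points of $t$ and their fitness values alone, as evolutionary algorithms are.

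Iterating $\mathcal G$ produces the *optimization process* $Z=(Z_n)_{n\ge1}$. Its distribution is $\mathcal G_f=\mathcal G_f^\infty$, and that of its first $N$ points is $\mathcal G_f^N$. Distributions are compared in total variation, $\|\mathbb P-\mathbb Q\|=\sup_A|\mathbb P(A)-\mathbb Q(A)|$.

The *sphere functions* are

$$f_\theta(x)=\tfrac12|x|^2-\langle\theta,x\rangle,\qquad\theta\in B.$$

They satisfy $f_\theta(x)-\min f_\theta=\frac12|x-\theta|^2$ and $\|f_\theta-f_{\theta'}\|_\infty=|\theta-\theta'|$. For a trajectory $z$, let

$$D_N(z,\theta)=\min_{n\le N}|z_n-\theta|,$$

and abbreviate $D_N=D_N(Z,\theta)$ for a run on $f_\theta$. Three performance criteria from [11] will be used:

- the final error $\zeta_N=\frac12\mathbb E D_N^2$;
- the success probability $\sigma_\epsilon^N=\mathbb P(\frac12D_N^2\le\epsilon)$;
- the expected time $\psi_\epsilon$ until the error is at most $\epsilon$.

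A bar, as in $\bar\zeta_N$, denotes the average over $\theta$ uniform in $B$.

### B. Sensitivity

**Definition 1:** For $1\le N\le\infty$, the *sensitivity* $\Lambda_N(\mathcal G)$ is the infimum of the numbers $\Lambda$ such that every $f_\theta$ has a neighborhood in the supremum norm on which

$$\|\mathcal G_g^N-\mathcal G_h^N\|\le\Lambda\|g-h\|_\infty. \tag{1}$$

Inequality (1) says that the average of every $[0,1]$-valued function of the first $N$ points is $\Lambda$-Lipschitz in the objective. Sensitivity is thus a quantitative form of the continuity in [11, Theorem 5.1]. It is nondecreasing in $N$.

### C. Grothendieck's Constant

The real Grothendieck constant $K_d$ of order $d$ is the least number such that

$$\sum_{i,j}a_{ij}\langle x_i,x'_j\rangle\le K_d\,\|a\|_{\infty\to1} \tag{2}$$

for every finite real matrix $a$ and all unit vectors $x_i,x'_j\in\mathbb R^d$. Here $\|a\|_{\infty\to1}$ is the operator norm from $\ell_\infty$ to $\ell_1$. By convexity, (2) extends to vectors in $B$.

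The constants $K_d\ge1$ increase to Grothendieck's constant $K_G$. Krivine [6] proved that $K_2=\sqrt2$ and $K_G<1.783$. The value of $K_G$ is unknown, and recent work places it between $1.71$ and $1.78$ [14, 17].

## III. Continuity of the Infinite Process

Uniform random search has $D_N$ of order $N^{-1/d}$. The first theorem shows that continuity of the infinite process, with any modulus, rules out a better order.

**Theorem 3.1:** Let $\mathcal G$ be any optimizer, and let $\Theta\subseteq B$ be the set of points at which $\theta\mapsto\mathcal G_{f_\theta}$ is continuous in total variation. For Lebesgue-almost every $\theta\in\Theta$,

$$\limsup_{N\to\infty}N^{1/d}D_N>0\qquad\mathcal G_{f_\theta}\text{-a.s.}$$

*Proof:* Suppose $\Theta$ is nonempty. Take a sequence $(\theta_k)$ dense in $\Theta$, and let $\nu=\sum_{k\ge1}2^{-k}\mathcal G_{f_{\theta_k}}$. By continuity, every $\nu$-null set is $\mathcal G_{f_\theta}$-null for all $\theta\in\Theta$.

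Consider the Borel set

$$F=\{(z,\theta):N^{1/d}D_N(z,\theta)\to0\}.$$

Fix $z$ and $a>0$. Each set $\{\theta:D_N(z,\theta)\le aN^{-1/d}\}$ has volume at most $a^d|B|$. If $(z,\theta)\in F$, then $\theta$ lies in all but finitely many of these sets. By Fatou's lemma, the section of $F$ at $z$ has volume at most $a^d|B|$, and hence zero. By Fubini's theorem, the section at $\theta$ is $\nu$-null for almost every $\theta$. ∎

In particular, an optimizer that converges geometrically on the sphere functions has a discontinuous optimization process at almost every one of them. The next two sections determine the constant in front of $N^{-1/d}$.

## IV. A Lower Bound for Lipschitz Optimizers

An optimizer of low sensitivity cannot reveal much about $\theta$ through its trajectory. Grothendieck's inequality turns this observation into a bound on perimeter, and isoperimetry turns that into a bound on volume.

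**Theorem 4.1:** Let $N<\infty$, let $\mathcal G$ be any optimizer with $\Lambda_N(\mathcal G)<\infty$, and put $\Gamma=1+2K_d\Lambda_N(\mathcal G)/d$. Then for every $\epsilon>0$,

$$\bar\sigma_\epsilon^N\le\Gamma\sqrt{2\epsilon}\,N^{1/d},\qquad
\bar\zeta_N\ge\frac{d}{2(d+2)}\,\frac{N^{-2/d}}{\Gamma^2}. \tag{3}$$

This remains true if Definition 1 requires (1) only for smooth $g,h$ whose Hessians lie between $\frac12I$ and $2I$.

*Proof:* Fix $\Lambda>\Lambda_N(\mathcal G)$ and $\delta>0$. The problem is first made finite-dimensional. Choose smooth functions $\chi_1,\dots,\chi_m\ge0$ and points $x_j\in(1+\delta)B$ such that

$$\sum_j\chi_j(x)=1,\qquad\sum_j\chi_j(x)\,x_j=x\qquad(x\in B).$$

For example, take the multilinear hat functions of a fine grid, convolve them with a narrow even mollifier, and keep those whose support meets $B$. For $y\in\mathbb R^m$, define

$$F_y(x)=\tfrac12|x|^2-\sum_jy_j\chi_j(x),\qquad y(\theta)=(\langle\theta,x_j\rangle)_{j\le m}.$$

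Then $F_{y(\theta)}=f_\theta$ and $\|F_y-F_{y'}\|_\infty\le\|y-y'\|_\infty$. For $y$ near the compact set $y(B)$, the Hessian of $F_y$ lies between $\frac12I$ and $2I$. No other objectives will be used.

Partition $B$ into finitely many Borel sets of diameter at most $\delta$. Their $N$-fold products partition $B^N$ into *cells* $Q$. Fix a trajectory $z^Q$ in each cell.

The map $P(y)=(\mathcal G^N_{F_y}(Q))_Q$ is locally $2\Lambda$-Lipschitz from $\ell_\infty$ to $\ell_1$ on an open set containing $y(B)$. Convolving it with a sufficiently narrow mollifier gives a smooth map $\tilde P$ whose values are probability vectors and which satisfies

$$\|D\tilde P\|_{\infty\to1}\le2\Lambda,\qquad\|\tilde P-P\|_1\le\delta\qquad\text{on }y(B).$$

Let $p_Q(\theta)=\tilde P_Q(y(\theta))$. For fixed $\theta$, choose unit vectors $e_Q$ with $\langle e_Q,\nabla p_Q\rangle=|\nabla p_Q|$. The chain rule and (2), applied to the matrix $D\tilde P$, give

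$$\sum_Q|\nabla p_Q|=\sum_{Q,j}\partial_j\tilde P_Q\,\langle e_Q,x_j\rangle\le2(1+\delta)K_d\Lambda. \tag{4}$$

Extend $p_Q$ by zero outside $B$, and let $E_{Q,t}=\{p_Q>t\}$ for $t>0$. Put $\Gamma'=1+2(1+\delta)K_d\Lambda/d$. The boundary $\partial B$ has area $d|B|$, so the coarea formula for functions of bounded variation [3] and (4) yield

$$\sum_Q\int_0^\infty\operatorname{Per}(E_{Q,t})\,dt=\sum_Q\Big(\int_B|\nabla p_Q|+\int_{\partial B}p_Q\Big)\le d|B|\,\Gamma'. \tag{5}$$

Now draw $(Q,t)$ with density $|E_{Q,t}|/|B|$, and then draw $\theta$ uniformly from $E_{Q,t}$. The pair $(Q,\theta)$ has density $p_Q(\theta)/|B|$. Let $R=(|E_{Q,t}|/|B|)^{1/d}$. The isoperimetric inequality states that $\operatorname{Per}(E_{Q,t})\ge d|E_{Q,t}|/R$, so (5) implies

$$\mathbb E[1/R]\le\Gamma'. \tag{6}$$

Write $D'=D_N(z^Q,\theta)$. Since $N$ balls of radius $s$ have volume at most $Ns^d|B|$,

$$\mathbb P(D'\le s\mid Q,t)\le\min\{1,Ns^d/R^d\}\le sN^{1/d}/R. \tag{7}$$

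Together with (6), this gives $\mathbb P(D'\le s)\le sN^{1/d}\Gamma'$. The first inequality in (7) also gives

$$\mathbb E[D'^2\mid Q,t]\ge\int_0^{RN^{-1/d}}2s\Big(1-\frac{Ns^d}{R^d}\Big)ds=\frac d{d+2}R^2N^{-2/d},$$

and $\mathbb ER^2\ge\Gamma'^{-2}$ by Jensen's inequality and (6).

Finally, consider an actual run with $\theta$ uniform in $B$. The joint distribution of its cell and $\theta$ is within $\delta$ of the distribution of $(Q,\theta)$ above. Moreover, $|D_N(z,\theta)-D_N(z^Q,\theta)|\le\delta$ for $z\in Q$, and all distances are at most $2$. Letting $\delta\downarrow0$ and $\Lambda\downarrow\Lambda_N(\mathcal G)$ proves (3). ∎

As an example, suppose an algorithm makes $n$ evaluations with independent standard Gaussian noise and then recommends a point. Regarding that point as $Z_1$ defines an optimizer, and Pinsker's inequality gives $\Lambda_1\le\sqrt n/2$. Thus (3) gives error $\Omega(\min\{1,d^2/n\})$, the order found in [19].

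It might seem that $K_d$ enters (3) only through the method of proof. The next section shows that it cannot be replaced by anything smaller.

## V. Optimizers of Least Sensitivity

A natural way to reduce sensitivity is to estimate $\theta$ and then sample from a ball around the estimate. This will be seen to achieve (3) asymptotically with $\pi/2$ in place of $K_G$. To do better, the ball must change shape when the objective departs from a sphere function. The required deformation comes from a matrix that nearly attains equality in (2).

### A. The Deformation Operator

Let $\mu$ be the uniform probability measure on the unit sphere $S=\partial B$. Let $\mathcal H_l\subset L_2(\mu)$ be the space of spherical harmonics of degree $l$, with orthogonal projection $P_l$. The space $\mathcal H_1$ consists of the linear functions. For odd $k$, put

$$V_k=\mathcal H_1\oplus\mathcal H_3\oplus\dots\oplus\mathcal H_k.$$

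This is the space of homogeneous polynomials of degree $k$ restricted to $S$. Its dimension is at most $d^k$, and its elements have mean zero.

Call an operator $A$ on $L_2(\mu)$ *$k$-admissible* if it is self-adjoint, has range in $V_k$, is the identity on $\mathcal H_1$, and satisfies $\|A\|_{2\to2}\le3$.

**Lemma 5.1:** For $0<\eta\le1/10$ there is an odd $k$, depending only on $\eta$, such that in every dimension $d\ge2$ some $k$-admissible operator satisfies

$$\|A\|_{\infty\to1}\le\frac{1+\eta}{(1-\eta)^2K_d}.$$

*Proof:* Choose a matrix $a$ with $\|a\|_{\infty\to1}=1$ and unit vectors $x_i,x'_j$ for which the left side of (2) is at least $(1-\eta)K_d$. Let $O$ be a Haar-distributed orthogonal matrix, and define

$$b(g,h)=\sum_{i,j}a_{ij}\,\mathbb E\big[g(Ox_i)\,h(Ox'_j)\big].$$

This is a bounded bilinear form on $L_2(\mu)$, and $|b(g,h)|\le\|g\|_\infty\|h\|_\infty$.

Let $\Phi_l(x)\in\mathcal H_l$ be the reproducing kernel of $\mathcal H_l$ at $x$, scaled to unit norm. The Schur orthogonality relations give

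$$b(g,h)=\sum_l\beta_l\langle P_lg,P_lh\rangle,\qquad
\beta_l=\sum_{i,j}a_{ij}\langle\Phi_l(x_i),\Phi_l(x'_j)\rangle.$$

Grothendieck's inequality gives $|\beta_l|\le K_G<2$ for all $l$. Since $\langle\Phi_1(x),\Phi_1(x')\rangle=\langle x,x'\rangle$, also $\beta_1\ge(1-\eta)K_d$.

Put $\rho=1-\eta$, choose an odd $k$ with $2\rho^k\le\eta$, and let

$$A=\frac1{\rho\beta_1}\sum_{l\le k,\ l\text{ odd}}\rho^l\beta_lP_l.$$

This operator is $k$-admissible, because $\|A\|_{2\to2}\le2/\beta_1\le3$.

Suppose $|g|,|h|\le1$. The function $g_\rho=\sum_{l\text{ odd}}\rho^lP_lg$ is the Poisson integral of the odd part of $g$, so $|g_\rho|\le1$. The terms with $l>k$ contribute at most $2\rho^k$ in absolute value to $b(g_\rho,h)$. Therefore

$$\rho\beta_1|\langle Ag,h\rangle|\le|b(g_\rho,h)|+2\rho^k\le1+\eta.\qquad∎$$

A trajectory-restricted optimizer has to work from finitely many fitness values. Given points $u_1,\dots,u_M\in S$, write $Uv=(\langle v,u_j\rangle)_{j\le M}$ for $v\in\mathbb R^d$.

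**Lemma 5.2:** Let $A$ be $k$-admissible, let $0<\eta\le1/10$, and let $M=\lceil d^{2k}/\eta^2\rceil$. There are points $u_1,\dots,u_M\in S$ and a linear map $T:\mathbb R^M\to V_k$ such that, for all $v$ and $y$,

$$TUv=\langle v,\cdot\rangle,\qquad\|Ty\|_1\le(\|A\|_{\infty\to1}+30\eta)\|y\|_\infty.$$

*Proof:* Let $Y(u)$ be the reproducing kernel of $V_k$ at $u$. By rotation invariance, $\|Y(u)\|_2^2=\dim V_k\le d^k$. Draw the $u_j$ independently from $\mu$, and consider the operator

$$\Sigma=\frac1M\sum_jY(u_j)\otimes Y(u_j)$$

on $V_k$. Its mean is $I$, and its variance in the Hilbert–Schmidt norm is at most $d^{2k}/M$. Hence $\mathbb E\|\Sigma-I\|_{2\to2}\le\eta$.

Symmetrization and the contraction principle [8], with independent random signs $\varepsilon_j$, give

$$\mathbb E\sup_{q\in V_k,\ \|q\|_2\le1}\Big(\frac1M\sum_j|q(u_j)|-\|q\|_1\Big)\le2\,\mathbb E\Big\|\frac1M\sum_j\varepsilon_jY(u_j)\Big\|_2\le2\eta.$$

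The supremum is nonnegative. The points can therefore be fixed so that both it and $\|\Sigma-I\|_{2\to2}$ are at most $3\eta$. Then $\|\Sigma^{-1}-I\|_{2\to2}\le5\eta$. Define

$$Ty=A\Sigma^{-1}\Big(\frac1M\sum_jy_jY(u_j)\Big).$$

If $y=Uv$, the expression in parentheses is $\Sigma$ applied to $\langle v,\cdot\rangle$. This proves the first claim.

For the second, let $|h|\le1$ and $q=\Sigma^{-1}Ah$. Then $\|q\|_2\le5$ and $\|q-Ah\|_2\le15\eta$. For $\|y\|_\infty\le1$ it follows that

$$\langle Ty,h\rangle=\frac1M\sum_jy_jq(u_j)\le\|q\|_1+15\eta\le\|Ah\|_1+30\eta.\qquad∎$$

### B. Construction of the Optimizer

By a theorem of Rogers [16], there is an absolute constant $C_0\ge1$ such that $B$ can be covered by at most $C_0d^{5/2}s^{-d}$ balls of radius $s$ whenever $0<s\le1$. (Rogers assumes $d\ge9$, and the usual volume bound covers smaller $d$.)

Let $w_1=0$. For each $j\ge1$, let the terms $w_{2^j},\dots,w_{2^{j+1}-1}$ be the centers of a covering of $B$ by $2^j$ balls of least common radius. The first $n$ terms contain a complete block of size at least $n/4$. Consequently, for $n\ge N/2$, every point of $B$ lies within distance

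$$\min\{1,\gamma_dN^{-1/d}\},\qquad\gamma_d=(8C_0d^{5/2})^{1/d}, \tag{8}$$

of one of $w_1,\dots,w_n$. Note that $\gamma_d\to1$ as $d\to\infty$.

**Theorem 5.3:** For every $\eta>0$ there is a constant $c(\eta)$ with the following property. Let $d\ge2$ and $\Lambda>0$, and put

$$r=\frac{(1+\eta)\,d}{2K_d\Lambda}.$$

There is a trajectory-restricted optimizer $\mathcal G$ such that:

1. $\Lambda_\infty(\mathcal G)\le\Lambda$;
2. $\mathcal G_{g_n}\to\mathcal G_g$ in total variation whenever $g_n\to g$ pointwise;
3. on every $f_\theta$, almost surely $D_N\le r\min\{1,\gamma_dN^{-1/d}\}$ for all $N\ge d^{c(\eta)}$.

If $K_d$ is replaced in the definition of $r$ by

$$\kappa_d=\frac1d\Big(\int_S|\langle e,u\rangle|\,d\mu(u)\Big)^{-2},$$

where $e$ is any unit vector, then (1) can moreover be made to hold with $N=\infty$ for all pairs of objectives. As $d\to\infty$, $\kappa_d\to\pi/2$.

*Proof:* Apply Lemmas 5.1 and 5.2 with a sufficiently small parameter to obtain points $u_j$ and a map $T$ with

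$$\|Ty\|_1\le\frac{1+\eta}{K_d}\|y\|_\infty. \tag{9}$$

Since $d\ge2$, there is an integer $c(\eta)$ such that $2M\le d^{c(\eta)}$. Define the linear map $\hat\theta$ by $P_1Ty=\langle\hat\theta(y),\cdot\rangle$, and put

$$C_y=\{x\in\mathbb R^d:\langle x,u\rangle\le r+(Ty)(u)\ \text{ for all }u\in S\},$$

$$E_y=C_y\cup\big(\hat\theta(y)+\tfrac r2B\big).$$

The small ball only ensures that $E_y$ always has positive volume. Let $\Pi$ be the nearest-point projection onto $B$. On an objective $f$, the optimizer proceeds as follows.

- It evaluates $Z_j=u_j$ for $j\le M$, and sets $y_j=\frac12-f(Z_j)$.
- It draws $W$ uniformly from $E_y$, and evaluates $Z_{M+1}=\Pi(W)$.
- It evaluates $Z_{M+n}=\Pi(Z_{M+1}+rw_n)$ for $n\ge2$.

Each step uses only earlier points and their fitness values.

If $f=f_\theta$, then $y=U\theta$ and $E_y=\theta+rB$. The projection $\Pi$ does not increase the distance to $\theta$, so $|Z_{M+1}-\theta|\le r$. Claim 3 now follows from (8).

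The whole trajectory is a function of $W$ that does not depend on $f$. Thus for objectives $g,h$ with data $y,y'$, the distance $\|\mathcal G_g-\mathcal G_h\|$ is at most the distance between the uniform distributions on $E_y$ and $E_{y'}$:

$$\|\mathcal G_g-\mathcal G_h\|\le\frac{|E_y\triangle E_{y'}|+\big||E_y|-|E_{y'}|\big|}{2\max\{|E_y|,|E_{y'}|\}}. \tag{10}$$

As $y'\to y$, the sets $E_{y'}$ remain bounded. Their indicators converge to that of $E_y$ except on the boundaries of $C_y$ and of the small ball, which are null sets. Dominated convergence proves Claim 2.

For Claim 1, let $y,y'\to U\theta$. Since $E_{y+U\theta}=E_y+\theta$, it suffices to treat $\theta=0$. For $0\le t\le1$, put $y_t=y+t(y'-y)$ and $H_t=r+Ty_t$. The functions $H_t$ tend to the constant $r$ in $C^2(S)$, uniformly in $t$. Eventually, therefore, $E_{y_t}=C_{y_t}$ is a smooth convex body with support function $H_t$. Its boundary is parametrized by

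$$x_t(u)=H_t(u)\,u+\nabla_SH_t(u),$$

with outer normal $u$ and area element $d|B|\,J_t(u)\,d\mu(u)$, where $J_t=\det(H_tI+\nabla_S^2H_t)$ [18, Section 2.5]. In particular, $J_t\to r^{d-1}$ uniformly.

The normal velocity of the boundary is $\langle\partial_tx_t(u),u\rangle=q(u)$, where $q=T(y'-y)$. Every point of $E_y\triangle E_{y'}$ lies on the boundary of some $E_{y_t}$. The area formula and the first variation of volume give

$$|E_y\triangle E_{y'}|\le d|B|\int_0^1\!\!\int_S|q|\,J_t\,d\mu\,dt,$$

$$|E_{y'}|-|E_y|=d|B|\int_0^1\!\!\int_Sq\,J_t\,d\mu\,dt.$$

The second quantity is $o(\|q\|_1)$, because $q$ has mean zero. The denominator in (10) tends to $2r^d|B|$. Hence, by (9),

$$\|\mathcal G_g-\mathcal G_h\|\le(1+o(1))\frac d{2r}\|q\|_1\le(1+o(1))\,\Lambda\|g-h\|_\infty, \tag{11}$$

which proves Claim 1.

For the last statement, apply Lemma 5.2 with $k=1$ and $A=P_1$. If $|g|,|h|\le1$, then

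$$\langle P_1g,h\rangle=d\,\Big\langle\int g(u)u\,d\mu,\int h(u)u\,d\mu\Big\rangle\le\frac1{\kappa_d}.$$

Thus (9) holds with $\kappa_d$ in place of $K_d$. Now $E_y=\hat\theta(y)+rB$ for every $y$, so $J_t=r^{d-1}$ exactly, and (11) holds for all $g,h$ without the $o(1)$ terms. The limit of $\kappa_d$ follows because $\sqrt d\,\langle e,u\rangle$ has variance one and is asymptotically standard normal. ∎

### C. Consequences for Performance

Theorems 4.1 and 5.3 locate the sensitivity at which efficient optimization becomes possible.

**Corollary 5.4:** Let $0<\eta<1$ and $0<\epsilon\le\eta^2/8$, and put

$$\Lambda^*=\frac d{K_d\sqrt{8\epsilon}}.$$

Some trajectory-restricted optimizer with $\Lambda_\infty\le(1+\eta)\Lambda^*$ has $\psi_\epsilon\le d^{c(\eta)}$ on every sphere function. Every optimizer with $\Lambda_N\le(1-\eta)\Lambda^*$ for $N=\lfloor e^{\eta d/4}\rfloor$ has

$$\psi_\epsilon\ge(1-e^{-\eta/4})\,e^{\eta d/4}$$

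on some sphere function.

*Proof:* The first statement is Theorem 5.3 with $r=\sqrt{2\epsilon}$. For the second, (3) gives

$$\bar\sigma_\epsilon^N\le(\sqrt{2\epsilon}+1-\eta)N^{1/d}\le(1-\eta/2)\,e^{\eta/4}\le e^{-\eta/4}.$$

For some $\theta$, the hitting time is therefore at least $N+1$ with probability at least $1-e^{-\eta/4}$. ∎

The final error is determined as well. For unrestricted optimizers, the constant is exact in each fixed dimension.

**Corollary 5.5:** Let $\zeta^*(d,N,\Lambda)$ be the infimum of $\bar\zeta_N$ over all optimizers with $\Lambda_N\le\Lambda$.

(a) If $d$, $\Lambda/d$ and $\log N/\log d$ tend to infinity, then

$$\zeta^*(d,N,\Lambda)=(1+o(1))\,\frac{d^2}{8K_G^2\Lambda^2}\,N^{-2/d}.$$

The same holds for the infimum over trajectory-restricted optimizers.

(b) For each fixed $d\ge2$,

$$\lim_{\Lambda\to\infty}\Lambda^2\,\zeta^*(d,1,\Lambda)=\frac{d^3}{8(d+2)K_d^2}.$$

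*Proof:* Both lower bounds follow from (3). The upper bound in (a) follows from Theorem 5.3, since $\eta$ is arbitrary, $\gamma_d\to1$ and $K_d\to K_G$.

For (b), an unrestricted optimizer may read the values $f(u_j)$ directly and begin with $Z_1=\Pi(W)$. The bound (11) is unchanged. The error on $f_\theta$ is at most

$$\tfrac12\mathbb E|W-\theta|^2=\frac{d\,r^2}{2(d+2)}.$$

Now let $\eta\downarrow0$. ∎

## VI. Continuity under Surrogates

Sensitivity concerns arbitrarily close pairs of objectives. The application proposed in [11] compares the true objective with a surrogate of fixed accuracy $\delta$. The relevant modulus is then

$$\omega_N(\delta)=\sup\big\{\|\mathcal G_g^N-\mathcal G_{f_\theta}^N\|:\theta\in B,\ \|g-f_\theta\|_\infty\le\delta\big\}.$$

This section determines its least possible order at every scale. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

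**Theorem 6.1:** There are $c$ and $C$ such that the following holds for $d\ge2$, $1\le N<\infty$ and $0<r\le c$, with $L=\min\{d,\log 2N\}$. If a trajectory-restricted optimizer has $\mathbb P(D_N\le rN^{-1/d})\ge\frac12$ on every $f_\theta$, then

$$\omega_N(\delta)\ge c\min\Big\{1,\frac{d\,\delta}{r\sqrt L}\Big\}\qquad\text{for all }\delta>0.$$

If $N\ge25d^2$, then some such optimizer has $\omega_N(\delta)\le Cd\delta/(r\sqrt L)$ for all $\delta>0$.

*Proof:* The set $B\setminus(B+v)$ has the same volume as a central slab of $B$ of width $|v|$. Hence, up to absolute constants,

$$\frac{|RB\triangle(RB+v)|}{|RB|}\asymp\min\Big\{1,\frac{\sqrt d\,|v|}R\Big\}. \tag{12}$$

For the lower bound, put $s=rN^{-1/d}$. Form cells $Q$ with representatives $z^Q$ as in Theorem 4.1, using sets of diameter at most $\min\{s,d^{-1/2}\}$. Let $p_Q(\theta)=\mathcal G^N_{f_\theta}(Q)/|B|$ on $B$, and let $p_Q=0$ elsewhere. Then $\sum_Q\int p_Q=1$. The sets $G_Q=\{\theta:D_N(z^Q,\theta)\le2s\}$ satisfy

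$$|G_Q|\le(2r)^d|B|,\qquad\sum_Q\int_{G_Q}p_Q\ge\tfrac12.$$

Let $\xi$ be a standard Gaussian vector, and put $w=r\xi/d$. By the Riesz rearrangement inequality [9], balls minimize $\mathbb E|E\triangle(E+w)|$ among sets $E$ of a given volume. If $|E|=R^d|B|$, then (12) gives

$$\mathbb E|E\triangle(E+w)|\ge c_1|E|\min\{1,r/R\}\ge\tfrac{c_1}2|E\cap G_Q|.$$

Write $\Delta_Q(v)=\int|p_Q(\theta+v)-p_Q(\theta)|\,d\theta$. Integrating the last inequality over the superlevel sets of $p_Q$ and summing over $Q$ yields

$$\sum_Q\mathbb E\,\Delta_Q(w)\ge c_1/4. \tag{13}$$

For a cell $Q$, consider the supremum of $|\langle\xi,z_n\rangle|$ over $z\in Q$ and $n\le N$. It is at most $|\xi|$, and also at most $\max_n|\langle\xi,z_n^Q\rangle|+|\xi|/\sqrt d$. Its mean is therefore at most $\min\{\sqrt d,\sqrt{2\log2N}+1\}$.

Let $\Omega_Q$ be the event that this supremum is at most $C_1\sqrt L$. By Markov's inequality, $C_1$ can be chosen so that $\mathbb P(\Omega_Q)\ge1-c_1/16$. Since $\Delta_Q\le2\int p_Q$, restricting to these events reduces the left side of (13) by at most $c_1/8$.

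Put $m=\lceil C_1r\sqrt L/(d\delta)\rceil$ and $v=w/m$. The triangle inequality gives $\Delta_Q(w)\le m\Delta_Q(v)$, so

$$\sum_Q\mathbb E\big[1_{\Omega_Q}\Delta_Q(v)\big]\ge\frac{c_1}{8m}. \tag{14}$$

To bound the same sum from above, fix $\xi$ and suppose that $\theta$ and $\theta+v$ both lie in $B$. Define the surrogate

$$g(x)=f_\theta(x)-\max\{-\delta,\min\{\delta,\langle v,x\rangle\}\}.$$

It is within $\delta$ of $f_\theta$. On $\Omega_Q$, it agrees with $f_{\theta+v}$ at every point of every trajectory in $Q$. Because the optimizer is trajectory-restricted, it follows that $\mathcal G_g^N(Q)=\mathcal G^N_{f_{\theta+v}}(Q)$. Thus

$$\sum_Q1_{\Omega_Q}|p_Q(\theta+v)-p_Q(\theta)|\le\frac{2\omega_N(\delta)}{|B|}.$$

The remaining values of $\theta$ contribute at most $|B\triangle(B+v)|/|B|$ to the integral. By (12), this has mean at most $C_2r/m$. Comparison with (14) gives

$$2\omega_N(\delta)\ge\frac{c_1/8-C_2r}{m},$$

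which proves the lower bound for $r\le c_1/(16C_2)$.

For the upper bound, put $b=\min\{d,\lfloor\log_{25}N\rfloor\}$, so that $b\asymp L$. Split the coordinates into $\lceil d/b\rceil$ blocks of size at most $b$. In each block, take a $\frac12$-net of the unit sphere with at most $5^b$ points. Together these give $M\le d\sqrt N\le N/2$ points $u_j$ such that

$$|v|\le2\sqrt{\lceil d/b\rceil}\,\|Uv\|_\infty\qquad(v\in\mathbb R^d).$$

Let $\hat\theta(y)$ be the minimizer of $\|y-Uv\|_\infty$ of least Euclidean norm. Run the three steps of Theorem 5.3 with these points, with $r'=r/\gamma_d$ in place of $r$, and with $E_y=\hat\theta(y)+r'B$.

On $f_\theta$ the estimate is exact, so $D_N\le rN^{-1/d}$ by (8). On a surrogate within $\delta$ of $f_\theta$, the estimate satisfies $\|U(\hat\theta-\theta)\|_\infty\le2\delta$, and hence $|\hat\theta-\theta|\le4\delta\sqrt{\lceil d/b\rceil}$. Since $\gamma_d$ is bounded, (12) completes the proof. ∎

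For example, suppose that $N\ge25d^2$ is polynomial in $d$ and that a small error $\epsilon$ is required. A suitably designed optimizer then behaves nearly alike on the true objective and on every surrogate whose accuracy is a small multiple of $\sqrt{\epsilon\log d}/d$. No trajectory-restricted optimizer can tolerate a larger order while keeping the two distributions within a small absolute constant of each other.

## VII. Discussion and Future Work

The lower bounds concern the distribution of the trajectory, and thus all bounded measurements of a run at once. One particular criterion, such as the final error, may be more stable than the trajectory that produces it. The results limit the guarantees that can be derived from continuity of the optimization process, which is the route taken in [11].

The exact constant has been obtained for local Lipschitz continuity near the sphere functions. If (1) is required for all pairs of objectives, Theorem 4.1 still applies, but Theorem 5.3 supplies $\kappa_d$ in place of $K_d$. In high dimension, the threshold for global Lipschitz continuity is therefore determined only to within the factor $2K_G/\pi<1.14$. Its exact value remains open.

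The exponent $c(\eta)$ in the construction grows as $\eta\to0$, and it is not known whether this is necessary. It would also be of interest to compute the sensitivity of standard evolution strategies and compare it with the optimum found here.

## VIII. Conclusion

On shifted sphere functions, continuity in objectives has an exact cost. At almost every shift, a continuous infinite process is held to the convergence order of blind search. For small $\epsilon$, polynomial expected runtime becomes possible at sensitivity $d/(K_d\sqrt{8\epsilon})$. Grothendieck's inequality proves that this sensitivity is needed, and the matrices that nearly attain equality in it yield optimizers that approach it.
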